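\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\title[Red-and-black with large fortunes]{Two-person red-and-black with large fortunes and the zeros of an arcsine transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{abstract}
In two-person red-and-black the players simultaneously stake parts $a$ and $b$ of their fortunes, and the first player collects both stakes with probability $P(a,b)$. Earlier work gives conditions under which bold and timid play form an equilibrium. We study the value of the game for large fortunes with no assumption of convexity, monotonicity or fairness. We require only that $P$ is regular: it takes values in $(0,1)$ and for large stakes it approaches, in a weighted uniform sense, a nondegenerate continuous profile $f(a/(a+b))$ which is differentiable at $0$ and $1$. We prove that if the odds are multiplied by any weight outside a countable set, then the values converge uniformly. The limit is determined by the profile and by an index, which is either an endpoint of $[0,1]$ or a point where an arcsine transform of the profile changes sign from minus to plus. We also give conditions for convergence with no change of the odds, describe all possible indices, and construct a regular $P$ whose values diverge.
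\end{abstract}

\maketitle

\section{Introduction}

Red-and-black is the basic example in the gambling theory of L.E. Dubins and L.J. Savage \cite{DS}. Two-person versions were introduced by P. Secchi \cite{S}, and L. Pontiggia \cite{P} let the chance of winning a round depend on the stakes. Her model was developed by M.-R. Chen and S.-R. Hsiau \cite{CH1,CH2}, by M.-R. Chen \cite{C}, and by W. Fechner \cite{F}, who admitted an arbitrary function of the two stakes. For more than two players see W. Fechner and M. S\l{}omian \cite{FS}. We work in the model of \cite{F}.

\medskip

Two players share $M$ units of money. In every round they choose positive integer stakes $a$ and $b$, simultaneously and within their means. Player I wins the stake of his opponent with probability $P(a,b)$, and otherwise he loses his own. Each player wants to ruin the other. We write $V_M(x)$ for the probability that player I succeeds, under optimal play, when he owns the fraction $x$ of the money.

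The results on this model which are known to us verify that a prescribed pair of pure strategies is an equilibrium. Usually one player stakes everything (bold play) and the other stakes one unit (timid play). In \cite{CH1} this is proved for $P(a,b)=f(a/(a+b))$ with $f$ convex and supermultiplicative, and in \cite{F} under two functional inequalities for $P$. When such conditions fail, the players may have to randomize, and these results do not tell who is favoured or what the game is worth. We take up these questions for large $M$. The theory of games of survival of J. Milnor and L.S. Shapley \cite{MS} does not apply, since here the stakes range over all scales between $1$ and $M$.

We assume that $P$ is \emph{regular}, in the sense of Section 2. Roughly, $P(a,b)$ approaches a \emph{profile} $f(a/(a+b))$ as $a+b\to\infty$. The game turns out to be governed by the function
\begin{equation}\label{lam}
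\lambda(\tau)=\frac{\sin\pi\tau}{\pi}\int_0^1\frac{f(s)-s}{s(1-s)}\,s^{\tau-1}(1-s)^{-\tau}\,ds,
\end{equation}
the mean of the normalized advantage of player I under a generalized arcsine law. Call a random stake \emph{safe} if its expected gain is nonnegative against every stake of the opponent. Our main result, Theorem \ref{main}, says that the following holds after the odds $P/(1-P)$ are multiplied by any weight outside a countable set.
\begin{itemize}
\item The critical moment exponents of the safe stakes of the two players are $1-\theta$ and $\theta$. The \emph{index} $\theta$ is $0$, $1$, or a zero at which $\lambda$ passes from negative to positive values.
\item The functions $V_M$ converge uniformly. The limit is the unique solution of a pair of inequalities involving only the profile and the index.
\end{itemize}
The three cases $\theta=0$, $\theta=1$ and $0<\theta<1$ correspond to games which favour player I, player II, and whichever player is much richer (Theorem \ref{shape}). This is a two-person analogue of the classification of casinos in \cite{DS}.

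The profile alone need not determine the limit, because every admissible index can be obtained by changing finitely many values of $P$ (Theorem \ref{real}). Theorem \ref{crit} gives conditions for convergence with no change of the odds. One of them requires that $\lambda$ has no other complex zero with real part $\theta$. Neither this requirement nor the countable exceptional set can be omitted (Theorem \ref{div}).

Several of our tools are classical. The connection between nonnegative convolutions and real zeros of transforms was studied by H.G. Diamond and M. Ess\'en \cite{DE}. Lemma \ref{open} is modelled on Landau's theorem on Dirichlet series with positive coefficients, and Lemma \ref{taub} on the Wiener--Ikehara theorem, see \cite{K}. Test functions and the doubling of variables come from the theory of viscosity solutions \cite{BS,CIL}.

\medskip

Section 2 contains the model and a compactness property of its values. In Section 3 we study the inequalities which define safe stakes. The limit theorems are proved in Section 4, and Section 5 contains examples and open questions.

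\medskip

We write $\N$ for the set of positive integers. Whenever two stakes $a,b$ are present, $s$ stands for $a/(a+b)$. The letters $c,C$ denote positive constants which may change from line to line, and $0^0=1$.

\section{The game}

Let $P\colon\N\times\N\to(0,1)$. Define $\Phi$ and $K$ by
$$P(a,b)=s+s(1-s)\Phi(a,b),\qquad K(a,b)=\frac{\Phi(a,b)}{a+b}=\frac{P(a,b)}{a}-\frac{1-P(a,b)}{b}.$$
The expected gain of player I in one round is $abK(a,b)$. We call $P$ \emph{regular} if there is a continuous $\f\colon[0,1]\to\R$ such that
$$\Phi(a,b)-\f(s)\to0\quad\text{as }a+b\to\infty,$$
and the \emph{profile} $f(s)=s+s(1-s)\f(s)$ maps $(0,1)$ into $(0,1)$. For instance, $P(a,b)=f(s)$ is regular whenever $f$ is continuous, $f(0)=0$, $f(1)=1$, $0<f<1$ elsewhere, and $f'(0)$, $f'(1)$ exist and are finite. \emph{From now on $P$ is regular.} We put
$$p(s)=1+(1-s)\f(s),\qquad q(s)=1-s\f(s),\qquad k(a,b)=\frac{\f(s)}{a+b}.$$
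Thus $f=sp$, $1-f=(1-s)q$, $\f=p-q$, $p(0)=f'(0)$ and $q(1)=f'(1)$. Both $|K|$ and $|k|$ are at most $C/(a+b)$.

For a \emph{weight} $w>0$ let
$$P_w=\frac{wP}{wP+1-P}.$$
Objects attached to $P_w$ are marked by $w$. Since
\begin{equation}\label{weight}
\Phi_w=\Phi+(w-1)\frac{(1+(1-s)\Phi)(1-s\Phi)}{1+(w-1)P},
\end{equation}
the function $P_w$ is regular, with profile $f_w=wf/(wf+1-f)$. Moreover $(P_w)_{w'}=P_{ww'}$. The words ``by symmetry'' refer to the exchange of the players, which replaces $P(a,b)$ by $1-P(b,a)$ and $\f(s)$ by $-\f(1-s)$.

Fix $M\geq2$ and measure money in fractions of $M$. Fortunes and stakes then lie on the \emph{grid} $\{0,1/M,\dots,1\}$, and we write $P[a,b]=P(Ma,Mb)$. At a fortune $x\in(0,1)$ of player I the legal stakes are $0<a\leq x$ and $0<b\leq1-x$. The next fortune is $x+b$ with probability $P[a,b]$, and $x-a$ otherwise. Player I maximizes, and player II minimizes, the probability of reaching $1$ before $0$.

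Whatever the players do, the game ends within $M$ rounds with probability bounded away from zero. Hence, by the argument of Shapley \cite{Sh}, it has a value $V_M(x)$, and at each grid point $x\in(0,1)$ player I has an \emph{optimal} random stake $a$, for which
\begin{equation}\label{opt}
\E\big[P[a,b]V_M(x+b)+(1-P[a,b])V_M(x-a)\big]\geq V_M(x)
\end{equation}
for all legal $b$. Player II has an optimal random stake with the reverse property. We extend $V_M$ to $[0,1]$ by linear interpolation. A \emph{limit function} of $P$ is a uniform limit of a subsequence of $(V_M)$.

\begin{prop}\label{comp}
The functions $V_M$ are nondecreasing and equicontinuous. Consequently, they converge uniformly if and only if $P$ has only one limit function.
\end{prop}
\begin{proof}
Write $V=V_M$. All points below lie on the grid. Suppose that $V(x)-V(x+1/M)$ has a positive maximum, and let $x$ be the largest maximizer. The optimal stakes $a$ of player I at $x$ and $b$ of player II at $x+1/M$ are legal at both points. So the maximum is at most an average of the corresponding differences at $x+b$ and $x-a$. The former have positive weight, which contradicts the choice of $x$. Thus $V$ is nondecreasing.

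We have $P[a,b]\leq Ca/b$, and \eqref{opt} gives $V(x)\leq\max_a\{P[a,1-x]+V(x-a)\}$. By induction $V(x)\leq Cx/(1-x)$. Together with symmetry this yields a constant $C_0\geq1$, independent of $M$, such that
\begin{equation}\label{bd}
V(x)\leq C_0x,\qquad 1-V(x)\leq C_0(1-x).
\end{equation}

Fix $\e\in(0,1)$. It remains to show that, for $L$ and $M$ large enough,
$$V(x)-V(y)-L(x-y)\leq\e\quad\text{whenever }y\leq x.$$
Suppose not, and choose a pair maximizing the left-hand side, with $x$ as large as possible. Put $J=V(x)-V(y)>\e$ and $c_0=\e/(2C_0)$. If $L\geq1/c_0$, then $0<x-y\leq1/L\leq c_0$, and \eqref{bd} gives $y\geq c_0$ and $1-x\geq c_0$.

We have $V(y+b)-V(y)\geq\e b$ for $0<b\leq1-y$. This follows from maximality if $b\leq x-y$, and from monotonicity otherwise. In the same way $V(x)-V(x-a)\geq\e a$. Now let $a$ and $b$ be independent optimal stakes of player I at $x$ and of player II at $y$. The optimality of $b$ against the stake $y$ gives $\e\E[P[y,b]b]\leq\E[1-P[y,b]]$. From this and the symmetric argument,
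\begin{equation}\label{end}
\e\,\E b\leq2\,\E[1-P[y,b]],\qquad \e\,\E a\leq2\,\E P[a,1-x].
\end{equation}

Put $a'=\min(a,y)$, $b'=\min(b,1-x)$, $P_1=P[a,b']$, $P_2=P[a',b]$ and
$$D_+=V(x+b')-V(y+b)-J,\qquad D_-=V(x-a)-V(y-a')-J.$$
By \eqref{bd}, $D_+\leq-\e/2$ if $b>1-x$, and $D_-\leq-\e/2$ if $a>y$. In the remaining cases $D_+<0$ and $D_-\leq0$ by the choice of $(x,y)$. Subtracting the two optimality inequalities and using $|D_+|\leq2$, we get
\begin{equation}\label{couple}
\begin{split}
0&\leq\E\big[P_2D_++(1-P_2)D_-+(P_1-P_2)(V(x+b')-V(x-a))\big]\\
&\leq\E\big[P_1D_++(1-P_2)D_-+3|P_1-P_2|\big].
\end{split}
\end{equation}

As $M\to\infty$, the quotient $(1-P[a,b])/b$ is uniformly approximated for $a\geq c_0$ by $q(s)/(a+b)$, which is uniformly continuous on $[c_0,1]\times[0,1]$. Hence $|P[a,b]-P_2|\leq\omega b\one_{a>y}$, where $\omega\to0$ as $L,M\to\infty$. Symmetrically, $|P[a,b]-P_1|\leq\omega a\one_{b>1-x}$. By \eqref{end} and independence, the last expression in \eqref{couple} is at most
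$$(3\omega-\e^2/4)\,\E[b\one_{a>y}+a\one_{b>1-x}].$$
For large $L$ and $M$ this forces $a'=a$ and $b'=b$ almost surely. Then $P_1=P_2$, and \eqref{couple} contradicts $D_+<0$, $D_-\leq0$.
\end{proof}

\section{Inequalities}

In this section the fortunes play no role and the stakes are arbitrary positive integers. Formula \eqref{lam} defines a holomorphic function in the strip $0<\operatorname{Re}\tau<1$. For real $\tau$ it is the mean of $\f$ under the Beta$(\tau,1-\tau)$ law. So $\lambda$ extends continuously to $[0,1]$, with
$$\lambda(0)=f'(0)-1,\qquad\lambda(1)=1-f'(1).$$
Put $\Lambda(\tau)=\pi\lambda(\tau)/\sin\pi\tau$. The substitution $s=a/(a+b)$ gives
\begin{equation}\label{mellin}
\int_0^\infty k(a,b)b^{-\tau}db=\Lambda(\tau)a^{-\tau},\qquad\int_0^\infty k(a,b)a^{\tau-1}da=\Lambda(\tau)b^{\tau-1}.
\end{equation}
The exchange of the players replaces $\lambda(\tau)$ by $-\lambda(1-\tau)$.

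A random stake $A\in\N$ of player I is \emph{safe} if the sequence $\mu(a)=a\,\mathbb{P}(A=a)$ satisfies
\begin{equation}\label{safe}
\sum_{a}\mu(a)K(a,b)\geq0,\qquad b\in\N.
\end{equation}
Every nonzero solution $\mu\geq0$ of \eqref{safe} with $\sum\mu(a)/a<\infty$ arises in this way, up to a constant factor. Safe stakes $B$ of player II are defined symmetrically. Let
\begin{align*}
\A&=\{\tau\in[0,1]:\text{player I has a safe stake with }\E A^{1-\tau}<\infty\},\\
\B&=\{\tau\in[0,1]:\text{player II has a safe stake with }\E B^{\tau}<\infty\}.
\end{align*}
Note that $\E A^{1-\tau}=\sum\mu(a)a^{-\tau}$. The set $\A$ is closed upwards and $\B$ is closed downwards. The \emph{critical moment exponents} of the players are
$$\alpha=1-\inf(\A\cup\{1\}),\qquad\beta=\sup(\B\cup\{0\}).$$
We call $\theta\in[0,1]$ a \emph{rising point} if $(\tau-\theta)\lambda(\tau)>0$ for all $\tau\in[0,1]\setminus\{\theta\}$ close to $\theta$. We say that $P$ \emph{has index} $\theta$ if $\theta$ is a rising point, $\alpha=1-\theta$ and $\beta=\theta$.

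The following subsets of $[0,1]$ and numbers will be used to locate the index:
\begin{gather*}
S=\{\lambda<0\}\setminus\A,\qquad T=\{\lambda>0\}\setminus\B,\\
\theta_-=\sup(S\cup\{0\}),\qquad\theta_+=\inf(T\cup\{1\}).
\end{gather*}
For a positive sequence $\nu$ write $\widehat\nu(a)=\sum_b\nu(b)/(a+b)$. If $\nu(b)=b^{-\tau}$ with $0<\tau<1$, then $\frac12a^{-\tau}\leq\widehat\nu(a)\leq Ca^{-\tau}$. Our first lemma is a stable discrete form of \eqref{mellin}.

\begin{lem}\label{aver}
For $\tau\in[0,1]$ and $\eta>0$ there are $\delta>0$ and $a_0\in\N$ with the following property. If $\log(b^\tau\nu(b))$ is a $\delta$-Lipschitz function of $\log b$ and $\widehat\nu$ is finite, then
$$\Big|\sum_bK(a,b)\nu(b)-\lambda(\tau)\widehat\nu(a)\Big|\leq\eta\,\widehat\nu(a),\qquad a\geq a_0.$$
For $\tau=0$ one can take $a_0=1$.
\end{lem}
\begin{proof}
Take $\delta_n\to0$, corresponding sequences $\nu_n$, and integers $a_n$, with $a_n\to\infty$ unless $\tau=0$. Place at the point $t=b/a_n$ the mass $\nu_n(b)/(\nu_n(a_n)(a_n+b))$. It lies between the two numbers
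$$\frac1{a_n}\,\frac{t^{-\tau}}{1+t}\,e^{\pm\delta_n|\log t|}.$$
We must show that the average of $\Phi(a_n,b)$ with respect to these masses tends to $\lambda(\tau)$.

For $0<\tau<1$ we have Riemann sums with uniformly small tails, so the claim follows from regularity and \eqref{mellin}. For $\tau=1$ the total mass tends to infinity, while the mass of $\{t\geq r\}$ stays bounded for each $r>0$. Hence the average tends to $\f(1)$. For $\tau=0$ the total mass is at least $1/(2\delta_n)$, while the mass of $\{t\leq r\}$ is bounded for each $r$, uniformly in $a_n$. When $t$ is large, $b$ is large and $s$ is small, so the average tends to $\f(0)$.
\end{proof}

\begin{lem}\label{open}
The set $S$ is a union of connected components of $\{\lambda<0\}$, and it contains $0$ if $\lambda(0)<0$. Symmetrically, $T$ is a union of components of $\{\lambda>0\}$, and it contains $1$ if $\lambda(1)>0$.
\end{lem}
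\begin{proof}
Let $\lambda(\tau)<0$, and take $\delta\in(0,1)$ and $a_0$ from Lemma \ref{aver} with $\eta=|\lambda(\tau)|/2$. Suppose that $\mu\geq0$ solves \eqref{safe}, that $\nu$ is as in that lemma, and that $\sum\mu\widehat\nu<\infty$. Multiplying \eqref{safe} by $\nu(b)$ and summing over $b$, we obtain
\begin{equation}\label{landau}
\eta\sum_{a\geq a_0}\mu(a)\widehat\nu(a)\leq C\sum_{a<a_0}\mu(a)\widehat\nu(a).
\end{equation}
If $\tau=0$, take $a_0=1$ and $\nu(b)=b^{-\delta}$. Then \eqref{landau} shows that $\delta\notin\A$, so $[0,\delta]$ does not meet $\A$.

If $\tau>0$, decrease $\delta$ so that $\tau-\delta>0$, and also $\tau+\delta<1$ unless $\tau=1$. Put $\tau'=\min(1,\tau+\delta)$ and suppose that $\mu$ witnesses $\tau'\in\A$. For
$$\nu_N(b)=b^{\delta-\tau}\min\{1,(N/b)^{2\delta}\}$$
we have $\widehat\nu_N(a)\leq C_Na^{-\tau'}$, so \eqref{landau} applies. Its right-hand side stays bounded as $N\to\infty$. Monotone convergence gives $\sum\mu(a)a^{\delta-\tau}<\infty$, that is, $\tau-\delta\in\A$. Hence $[\tau-\delta,\tau']$ is either contained in $\A$ or disjoint from it. We have shown that the indicator of $\A$ is locally constant on $\{\lambda<0\}$.
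\end{proof}

\begin{lem}\label{dual}
If $\tau\in S$, then $[0,\tau)\subset\B$.
\end{lem}
\begin{proof}
Since $S$ is relatively open, we may assume that $0<\tau<1$. Consider the functions
$$F_\nu(a)=a^\tau\sum_bK(a,b)\nu(b),$$
where $\nu(b)-b^{-\tau}$ is nonnegative and finitely supported. Each of them tends to $\Lambda(\tau)<0$ as $a\to\infty$. They form a convex set of continuous functions on the compact space $\N\cup\{\infty\}$.

Suppose that none of them is negative everywhere. By the Hahn--Banach theorem there is a probability measure $m$ with $\int F_\nu\,dm\geq0$ for all $\nu$. It is not concentrated at $\infty$. Letting a single value $\nu(b)$ tend to infinity, we see that $\mu(a)=a^\tau m(\{a\})$ solves \eqref{safe}. Thus $\tau\in\A$, a contradiction. So some $F_\nu$ is negative, and the stake $B$ with $\mathbb{P}(B=b)$ proportional to $\nu(b)/b$ is safe. It has finite moments of all orders below $\tau$.
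\end{proof}

\begin{prop}\label{index}
The following statements hold.
\begin{enumerate}
\item[(i)] The numbers $1-\alpha$ and $\beta$ lie in $[\theta_-,\theta_+]$. A rising point $\theta$ is the index of $P$ if and only if $\theta_-=\theta_+=\theta$.
\item[(ii)] If $\lambda<0$ on $[0,\theta)$ and $\lambda>0$ on $(\theta,1]$, then $P$ has index $\theta$.
\item[(iii)] For every $w>1$ the sets $S\cup\{0\}$ and $T_w\cup\{1\}$ intersect.
\item[(iv)] For all but countably many $w>0$ the function $P_w$ has an index and $\lambda_w(0)\lambda_w(1)\neq0$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $\theta_-\leq1-\alpha$ by definition and $\theta_-\leq\beta$ by Lemma \ref{dual}. By symmetry both numbers are at most $\theta_+$. If $\theta$ is the index, then the points immediately to its left belong to $S$ and those immediately to its right belong to $T$. This proves (i). Part (ii) follows from (i) and Lemma \ref{open}.

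For (iii) put $N=\{\lambda<0\}$ and $N'=\{\lambda_w>0\}$. These sets cover $[0,1]$. Indeed, $\lambda_w>\lambda$ on $(0,1)$, while $\lambda_w(0)=wf'(0)-1$ and $\lambda_w(1)=1-f'(1)/w$.

Next, $\A\cap\B_w=\emptyset$. Otherwise let $\mu$ and $\nu$ be the sequences attached to the two safe stakes at a common point $\tau$. Since
\begin{equation}\label{young}
\frac1{a+b}\leq a^{-\tau}b^{\tau-1},
\end{equation}
the order of summation may be changed, and $\sum\mu\nu K_w\leq0\leq\sum\mu\nu K$. This contradicts $K_w>K$.

By Lemma \ref{open} the sets
$$O_1=S\cup(N'\cap\B_w),\qquad O_2=T_w\cup(N\cap\A)$$
are relatively open, and they cover $[0,1]$. If (iii) fails, they are disjoint, and the same lemma gives $0\notin O_2$ and $1\notin O_1$. This is impossible, because $[0,1]$ is connected.

By (iii), $\theta_+(w')\leq\theta_-(w)$ whenever $w<w'$. The open intervals $(\theta_-(w),\theta_+(w))$ are therefore disjoint, and only countably many are nonempty. Discard the corresponding weights, and the at most two weights with $\lambda_w(0)\lambda_w(1)=0$. For any other $w$ we check that $\theta=\theta_\pm(w)$ is a rising point. If $\theta=0$, then $\lambda_w(0)>0$ by Lemma \ref{open}, and the case $\theta=1$ is symmetric. If $0<\theta<1$, then $S_w$ accumulates at $\theta$ from the left and $T_w$ from the right, and the zeros of $\lambda_w$ in $(0,1)$ are isolated. This proves (iv).
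\end{proof}

The profile imposes no restriction on the index beyond its being a rising point.

\begin{thm}\label{real}
Let $P$ be regular and let $\theta$ be a rising point of $\lambda$. One can change finitely many values of $P$ so that the new function is regular and has index $\theta$.
\end{thm}
\begin{proof}
Let first $0<\theta<1$. Choose $0<\tau_1<\theta<\tau_2<1$ with $\lambda<0$ on $[\tau_1,\theta)$ and $\lambda>0$ on $(\theta,\tau_2]$. We will arrange that the new kernel satisfies, for some $c>0$ and all $a,b\in\N$,
\begin{equation}\label{barrier}
\sum_b\widetilde K(a,b)b^{-\tau_1}\leq-ca^{-\tau_1},\qquad\sum_a\widetilde K(a,b)a^{\tau_2-1}\geq cb^{\tau_2-1}.
\end{equation}
Summation against a safe stake then shows that $\tau_1\notin\A$ and $\tau_2\notin\B$. By Lemma \ref{open} and Proposition \ref{index}(i) the index is $\theta$. We call the sums in \eqref{barrier} row sums and column sums.

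Put $K_N(a,b)=K(a,b)\min\{\max(a,b),N\}^\delta$, with a small $\delta<\min(\tau_1,1-\tau_2)$. By Lemma \ref{aver} and symmetry, $K_N$ satisfies \eqref{barrier} in the rows $a\geq a_0$ and in the columns $b\geq a_0$. The other row and column sums have modulus at most some $D>0$. The constants $c,a_0,D$ do not depend on $N$. For $n\geq a_0$ define
$$R(a,b)=\begin{cases}-4Dn^{\tau_1-1},&a<a_0,\ n<b\leq2n,\\ 4Dn^{-\tau_2},&b<a_0,\ n<a\leq2n,\\ 0,&\text{otherwise.}\end{cases}$$
Adding $R$ lowers the row sums with $a<a_0$, and raises the column sums with $b<a_0$, by at least $2D$. It changes the row sums with $n<a\leq2n$ by $O(n^{-\tau_2})=o(n^{-\tau_1})$, and the column sums with $n<b\leq2n$ by $O(n^{\tau_1-1})=o(n^{\tau_2-1})$. So we can fix $n$ such that, for every $N$, the kernel $\widetilde K=N^{-\delta}(K_N+R)$ satisfies \eqref{barrier} with some $c>0$.

Let $\widetilde P=s+ab\widetilde K/(a+b)$ and $N>2n$. Then $\widetilde P=P$ when $\max(a,b)\geq N$. Where $R=0$, the number $\widetilde P$ lies between $s$ and $P$. At the finitely many other pairs it tends to $s$ as $N\to\infty$. Hence $0<\widetilde P<1$ for large $N$.

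For $\theta=1$ only the row inequalities are needed, and we use only the negative part of $R$. The case $\theta=0$ is symmetric.
\end{proof}

The last lemma of this section replaces \eqref{young} at the critical exponent. Fix a continuous nondecreasing function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

\begin{lem}\label{taub}
Let a rising point $\theta\in(0,1)$ be a simple zero of $\lambda$ and the only zero with real part $\theta$. Let $\mu,\nu$ be finite positive measures on $(0,1]$ with $\int a^{-\tau}d\mu<\infty$ for $\tau<\theta$ and $\int b^{\tau-1}d\nu<\infty$ for $\tau>\theta$. Suppose that $\int k(a,b)\,\mu(da)\geq-C$ for all $b>0$ and $\int k(a,b)\,\nu(db)\leq C$ for all $a>0$. Then
$$\lim_{r\downarrow0}\iint k(a,b)\big(\chi(a/r)-\chi(b/r)\big)\,\mu(da)\,\nu(db)\geq0.$$
\end{lem}
\begin{proof}
Substitute $a=e^{-u}$ and $b=e^{-v}$. Let $m$ and $n$ be the images of $a^{-\theta}\mu(da)$ and $b^{\theta-1}\nu(db)$. The function $\ell(t)=e^{\theta t}k(e^t,1)$ decays exponentially in both directions, and $\int\ell(t)e^{zt}dt=\Lambda(\theta+z)$. Put
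$$G(v)=(\ell*m)(v)=b^{1-\theta}\int k(a,b)\,\mu(da).$$
Then $|G(v)|\leq Ce^{\theta v}$ and $G(v)\geq-Ce^{-(1-\theta)v}$. For small $z>0$,
$$\int G(v)e^{-zv}dv=\Lambda(\theta-z)\int e^{-zu}m(du)\leq0.$$
Letting $z\downarrow0$, we find that $G$ is integrable. As the zero is simple, it also follows that $\int e^{-zu}m(du)=O(1/z)$. Hence $m([0,u])=O(1+u)$.

Since $\Lambda(\theta)=0$, the function $\ell_1(t)=\int_{-\infty}^t\ell$ decays exponentially. Its transform $-\Lambda(\theta+z)/z$ has no zero on the imaginary axis. The function $(\ell_1*m)(v)=\int_{-\infty}^vG$ is bounded and has a limit at $+\infty$. Every $\phi$ whose Fourier transform is smooth and compactly supported can be written as $\psi*\ell_1$ with a Schwartz function $\psi$. Therefore $\phi*m=\psi*(\ell_1*m)$ is bounded and tends to $m_\infty\int\phi$ at $+\infty$, where $m_\infty=\int G/\int\ell_1$.

Taking $\phi\geq0$ with $\phi(0)>0$, we see that $m_\infty\geq0$ and that the $m$-measures of unit intervals are bounded. The functions $\phi$ are dense in the Schwartz space, so $m(\cdot+t)$ converges vaguely to $m_\infty\,du$ as $t\to\infty$. By symmetry the same holds for $n$, with some $n_\infty\geq0$.

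Put $X(u)=\chi(e^{-u})$. The integral in the lemma is the integral of the function $\ell(v-u)(X(u)-X(v))$ against the translates of $m$ and $n$ by $-\log r$. This function is continuous and is $O(e^{-c(|u|+|v|)})$. Since $\int(X(u)-X(u+t))\,du=t$, the limit equals
$$m_\infty n_\infty\int t\,\ell(t)\,dt=m_\infty n_\infty\Lambda'(\theta)\geq0.\qedhere$$
\end{proof}

\section{The limit of the values}

A \emph{test function} is a continuous function $g(h)=h\gamma(h)$ with $\gamma(h)=\sigma+O(|h|)$ and $\sigma=\gamma(0)>0$. If it is given only on a closed interval around $0$, we extend $g$ by constants. For $a,b\in[0,1]$, not both zero, put
$$H_g(a,b)=\frac{p(s)\gamma(b)-q(s)\gamma(-a)}{a+b}.$$
Then
\begin{equation}\label{H}
abH_g(a,b)=f(s)g(b)+(1-f(s))g(-a),\qquad|H_g-\sigma k|\leq C.
\end{equation}

Let $U\colon[0,1]\to[0,1]$ be continuous, with $U(0)=0$ and $U(1)=1$. We call $U$ a \emph{subsolution of order $\theta$} for $f$ if the following holds. Whenever $0<x<1$ and a test function satisfies $U(x+h)-U(x)\leq g(h)$ on $[-x,1-x]$, there is a probability measure $\mu$ on $[0,x]$ such that
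\begin{gather*}
\int H_g(a,b)\,\mu(da)\geq0\quad\text{for }0<b\leq1-x,\\
\int a^{-\tau}\mu(da)<\infty\quad\text{for all }\tau\in[0,\theta]\text{ with }\lambda(\tau)<0.
\end{gather*}
Symmetrically, $U$ is a \emph{supersolution of order $\theta$} if, whenever $U(x+h)-U(x)\geq g(h)$ on $[-x,1-x]$, there is a probability measure $\nu$ on $[0,1-x]$ such that
\begin{gather*}
\int H_g(a,b)\,\nu(db)\leq0\quad\text{for }0<a\leq x,\\
\int b^{\tau-1}\nu(db)<\infty\quad\text{for all }\tau\in[\theta,1]\text{ with }\lambda(\tau)>0.
\end{gather*}
A \emph{solution of order $\theta$} has both properties. These notions involve only $f$ and $\theta$. The moment conditions are what remains of the integer stakes in the limit.

\begin{prop}\label{sub}
Every limit function of $P$ is a subsolution of order $\theta_-$ and a supersolution of order $\theta_+$.
\end{prop}
\begin{proof}
By symmetry it is enough to prove the first claim. Let $V_M\to U$ along a subsequence, and let $x$ and $g$ be as in the definition. Choose $C_1$ with $g(h)\leq\sigma h+(C_1-1)h^2$ on $[-1,1]$. Let $x_M$ maximize $V_M(z)-\sigma(z-x)-C_1(z-x)^2$ on the grid. Then $x_M\to x$.

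The grid increments $V_M(x_M+h)-V_M(x_M)$ are at most $\sigma_Mh+C_1h^2$, where $\sigma_M\to\sigma$. They are also at most $g(h)+o(1)$, uniformly in $h$. Using the first bound for small $h$ and the second for the other $h$, we find $\e_M\to0$ such that they are at most $g(h)+\e_M|h|$.

We now count stakes in integers. Let $A$ be an optimal stake of player I at $x_M$, and put $\mu_M(a)=a\,\mathbb{P}(A=a)/\E A$. For $b\leq M(1-x_M)$ inequality \eqref{opt} gives
\begin{equation}\label{disc}
\sum_a\mu_M(a)\left[\frac{P(a,b)}a\Big(\gamma\Big(\frac bM\Big)+\e_M\Big)-\frac{1-P(a,b)}b\Big(\gamma\Big(-\frac aM\Big)-\e_M\Big)\right]\geq0.
\end{equation}
Pass to a subsequence along which the images of $\mu_M$ under $a\mapsto a/M$ converge weakly to a probability measure $\mu$ on $[0,x]$. Multiply \eqref{disc} by $M$ and let $b/M$ tend to a point of $(0,1-x]$. By regularity the integrands converge uniformly, and we obtain $\int H_g\,d\mu\geq0$.

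Now let $0<\tau\leq\theta_-$ and $\lambda(\tau)<0$. Then $\tau\in S$ by Lemma \ref{open}. Put $m_M=\sum\mu_M(a)a^{-\tau}$. By lower semicontinuity, the moment condition follows if $M^\tau m_M$ is bounded. Suppose instead that $M^{-\tau}=o(m_M)$ along a subsequence. From \eqref{disc} we have
\begin{equation}\label{approx}
\sum_a\mu_M(a)\left[K(a,b)+\frac{C\e_M}{a+b}+\frac CM\right]\geq0,\qquad b\leq M(1-x_M).
\end{equation}
Take $\nu(b)=b^{-\tau}$ if $\tau<1$, and $\nu(b)=b^{-1-\delta}$ with a small $\delta>0$ if $\tau=1$. In both cases $\widehat\nu(a)$ is comparable with $a^{-\tau}$, and
$$\frac1M\sum_{b\leq M}\nu(b)+\sum_{b>M(1-x_M)}\frac{\nu(b)}b=O(M^{-\tau}).$$
Multiply \eqref{approx} by $\nu(b)$, sum over $b$, and apply Lemma \ref{aver}. We get
$$0\leq-c\,m_M+C\sum_{a<a_0}\mu_M(a)+o(m_M).$$
So a subsequence of $\mu_M/m_M$ converges pointwise to a nonzero sequence $\mu_\infty$, and $\sum\mu_\infty(a)a^{-\tau}\leq1$.

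For fixed $b$ we have $\limsup_{a\to\infty}a^\tau K(a,b)\leq0$; when $\tau=1$ this holds because $\f(1)=\lambda(1)<0$. Dividing \eqref{approx} by $m_M$ and passing to the limit, we conclude that $\mu_\infty$ solves \eqref{safe}. Hence $\tau\in\A$, which contradicts $\tau\in S$.
\end{proof}

We call a rising point $\theta$ \emph{nonresonant} if one of the following conditions holds:
\begin{enumerate}
\item[(a)] $\theta\in\{0,1\}$ and $\lambda(\theta)\neq0$;
\item[(b)] $0<\theta<1$, and $\theta$ is a simple zero of $\lambda$ and the only zero with real part $\theta$;
\item[(c)] $0<\theta<1$, and for some $s_0\in(0,1)$ we have $f(s)\leq s$ on $[0,s_0]$ and $f(s)\geq s$ on $[s_0,1]$.
\end{enumerate}

\begin{prop}\label{compar}
Let $w\geq1$. Let $U$ be a subsolution of order $\theta_-$ for $f$, and let $Z$ be a supersolution of order $\theta_+(w)$ for $f_w$. If $w>1$, or if $w=1$ and $P$ has a nonresonant index, then $U\leq Z$.
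\end{prop}
\begin{proof}
Suppose that $U>Z$ somewhere. Extend both functions to $\R$ by constants. Let $F(t)=(e^{\e t}-1)/(e^\e-1)$. For small $\e,\eta>0$ the function
$$F(U(x))-Z(y)-\frac\eta{y-x},\qquad x<y,$$
has a positive maximum, attained at a pair with $0<x<y<1$. Put $d=y-x$, $\sigma=\eta/d^2$ and
$$\psi_+(h)=\frac\eta{d-h}-\frac\eta d,\qquad\psi_-(h)=\frac\eta d-\frac\eta{d+h},$$
where $\psi_+=+\infty$ for $h\geq d$ and $\psi_-=-\infty$ for $h\leq-d$. Define
$$g(h)=\max\{F(U(x+h))-F(U(x)),\ \psi_-(h)\}.$$
Maximality gives $g(h)\leq Z(y+h)-Z(y)$ and $\psi_-\leq g\leq\psi_+$. Thus $g$ is a test function with $\gamma>0$ everywhere. Let
$$g_0=F'(U(x))\,\big[F^{-1}(F(U(x))+g)-U(x)\big].$$
This is a test function with the same $\sigma$, and a positive multiple of it majorizes $U(x+h)-U(x)$. Since $F^{-1}$ is strictly concave, $g_0(h)<g(h)$ for $h\neq0$.

As $\gamma>0$, replacing $f_w$ by $f$ does not increase $H_g$. So we obtain probability measures $\mu$ on $[0,x]$ and $\nu$ on $[0,1-y]$ which satisfy the moment conditions and
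\begin{equation}\label{pair}
\int H_{g_0}\,d\mu\geq0\quad(0<b\leq1-x),\qquad\int H_g\,d\nu\leq0\quad(0<a\leq y).
\end{equation}
The function $R=H_g-H_{g_0}$ is bounded and nonnegative, and it is positive when $a,b>0$. It is also positive for $a=0<b$ if $f'(0)>0$, and for $b=0<a$ if $f'(1)>0$.

If $w>1$, take a common point $\tau$ of the sets in Proposition \ref{index}(iii). If $w=1$ and (a) holds, take $\tau=\theta$. In both cases $\int a^{-\tau}d\mu$ and $\int b^{\tau-1}d\nu$ are finite. By \eqref{young}, the functions $H_g$ and $H_{g_0}$ are integrable with respect to $\mu\otimes\nu$.

The measure $\mu$ can have an atom at $0$ only if $\tau=0$. In that case $\lambda_w(0)>0$, so $f'(0)>0$, and the second inequality of \eqref{pair} extends to $a=0$ by dominated convergence. Likewise $\nu$ can have an atom at $0$ only if $\tau=1$. Then $f'(1)>1$, and the first inequality extends to $b=0$. Thus $R>0$ almost everywhere, whereas \eqref{pair} and Fubini's theorem give $\iint R\,d\mu\,d\nu\leq0$. This is a contradiction.

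It remains to treat (b) and (c). Now neither measure has an atom at $0$. Put $\rho=1$ in case (b) and $\rho=s_0/(1-s_0)$ in case (c). Integrate the second inequality of \eqref{pair} against $\chi(a/r)\mu(da)$ and the first against $\chi(\rho b/r)\nu(db)$. Both double integrals converge absolutely. Subtracting them and using \eqref{H}, we get, as $r\downarrow0$,
$$0\geq\iint R\,d\mu\,d\nu+\sigma\iint k(a,b)\big(\chi(a/r)-\chi(\rho b/r)\big)\,d\mu\,d\nu+o(1).$$
The first term is positive. In case (c) the integrand of the second term is nonnegative. In case (b) the second term has a nonnegative limit by Lemma \ref{taub}, whose hypotheses follow from \eqref{H}, \eqref{pair} and the moment conditions. Again we have a contradiction.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $P$ be regular. For all but countably many $w>0$ the function $P_w$ has an index $\theta$, the profile $f_w$ has exactly one solution $W$ of order $\theta$, and the values of the games with win probability $P_w$ converge uniformly to $W$ as $M\to\infty$. The same limit is obtained for every regular win probability with profile $f_w$ and index $\theta$.
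\end{thm}
\begin{proof}
Let $\overline W_w$ be the pointwise supremum of the subsolutions of order $\theta_-(w)$ for $f_w$. Let $\underline W_w$ be the infimum of the supersolutions of order $\theta_+(w)$. By Propositions \ref{comp} and \ref{sub} the two families have a common member, so $\underline W_w\leq\overline W_w$. Proposition \ref{compar}, applied to $P_w$, gives $\overline W_w\leq\underline W_{w'}$ for $w<w'$.

For a fixed $x$ the open intervals $(\underline W_w(x),\overline W_w(x))$ are therefore disjoint. Discard the countably many $w$ for which such an interval is nonempty for some rational $x$, and those excluded in Proposition \ref{index}(iv). For any other $w$ there is an index $\theta=\theta_\pm(w)$. All solutions of order $\theta$ lie between $\underline W_w$ and $\overline W_w$. They agree at rational points and, being continuous, they coincide.

If a regular function has profile $f_w$ and index $\theta$, then each of its limit functions is such a solution, by Proposition \ref{sub}. Proposition \ref{comp} gives the convergence.
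\end{proof}

\begin{thm}\label{crit}
If a regular function $P$ has a nonresonant index $\theta$, then $V_M$ converges uniformly to the unique solution of order $\theta$. In particular, suppose that $\lambda<0$ on $[0,\theta)$, $\lambda>0$ on $(\theta,1]$, and $\theta$ is nonresonant. Then the values converge for all regular functions with profile $f$, and the limit is the same for all of them.
\end{thm}
\begin{proof}
Uniqueness follows from Proposition \ref{compar} with $w=1$, and convergence from Propositions \ref{comp} and \ref{sub}. The second statement follows from Proposition \ref{index}(ii).
\end{proof}

A fair game has value $x$. The next theorem shows that the index decides who does better than that.

\begin{thm}\label{shape}
Let $W$ be a limit function of a regular function $P$.
\begin{enumerate}
\item[(i)] If $P$ has index $1$ and $f'(1)>1$, then $W(x)\leq x^{f'(1)}$.
\item[(ii)] If $P$ has index $0$ and $f'(0)>1$, then $1-W(x)\leq(1-x)^{f'(0)}$.
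\item[(iii)] If $P$ has an index in $(0,1)$, then $W(x)\leq Cx^{1+\e}$ and $1-W(x)\leq C(1-x)^{1+\e}$ for some $C,\e>0$.
\item[(iv)] If $f(s)\geq s^{f'(1)}$ on $(0,1)$, then $W(x)\geq x^{f'(1)}$.
\end{enumerate}
\end{thm}
\begin{proof}
We use Proposition \ref{sub} with $g(h)=\phi(x+h)-\phi(x)$, where $\phi$ is a positive multiple of $x^\rho$. If $\rho>1$ and $0<a\leq x$, then convexity gives
\begin{equation}\label{power}
\gamma(-a)\geq\sigma/\rho,\qquad\gamma(b)\leq\sigma(1+b/x)^{\rho-1}\leq\sigma s^{1-\rho}.
\end{equation}

For (i) take $\phi(x)=x^\rho$ with $1<\rho<f'(1)$. At a positive maximum of $W-\phi$ we obtain a measure $\mu$ with $\int a^{-1}d\mu<\infty$. Letting $b\downarrow0$, we get $\int H_g(a,0)\,d\mu\geq0$. But $aH_g(a,0)\leq\sigma(1-f'(1)/\rho)<0$ by \eqref{power}. Hence $W\leq\phi$, and we let $\rho\uparrow f'(1)$. Part (ii) is symmetric.

For (iii) choose $\tau>0$ below the index with $\lambda(\tau)<0$, and let $\phi(x)=(x/x_0)^{1+\e}$. A positive maximum of $W-\phi$ is attained at some $x\in(0,x_0)$. By \eqref{power}, for $0<a\leq x$,
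$$\int_0^{1-x}H_g(a,b)b^{-\tau}db\leq\sigma a^{-\tau}\int_{s_1}^1\Big(p(s)s^{-\e}-\frac{q(s)}{1+\e}\Big)s^{\tau-1}(1-s)^{-\tau}ds,$$
where $s_1=a/(a+1-x)\leq x_0$. The last integral tends to $\Lambda(\tau)<0$ as $\e,x_0\to0$, uniformly in $s_1\leq x_0$. Fix $\e$ and $x_0$ so that it is negative. Since $\int a^{-\tau}d\mu<\infty$, we may integrate with respect to $\mu$ and change the order of integration. This contradicts $\int H_g\,d\mu\geq0$. So $W\leq\phi$, and the other bound is symmetric.

For (iv) take $\phi(x)=x^\rho$ with $\rho>f'(1)$, and suppose that $W-\phi$ has a negative minimum at $x$. With $a=x$ we have
$$xbH_g(x,b)=f(s)(x+b)^\rho-x^\rho>0\quad(b>0),\qquad xH_g(x,0)=\sigma(1-f'(1)/\rho)>0.$$
This is impossible for a supersolution. So $W\geq\phi$, and we let $\rho\downarrow f'(1)$.
\end{proof}

By Proposition \ref{index}(iv), one of the cases (i)--(iii) applies to $P_w$ for all but countably many $w$.

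\section{Examples and final remarks}

\begin{ex}
If a profile $f$ is convex and is not the identity, then $\lambda<0$ on $[0,1]$. By Theorem \ref{crit} the values converge for every regular $P$ with this profile. If $f$ is also supermultiplicative, as in \cite{CH1}, then $f(s)\geq f(s^{1/n})^n\to s^{f'(1)}$. By Theorem \ref{shape} the limit is $x^{f'(1)}$.
\end{ex}

\begin{ex}
Let $P(a,b)=wa^r/(wa^r+b^r)$ with $r>1$ and $w>0$. This game is neither subfair nor superfair. We have $\lambda(0)=-1$ and $\lambda(1)=1$, and $k(a,1)$ has the sign of $a-\rho$, where $\rho=w^{-1/(r-1)}$. Hence
$$\rho^{-\tau}\Lambda(\tau)=\int_0^\infty k(a,1)(a/\rho)^\tau\,\frac{da}a$$
is strictly increasing. So $\lambda$ has exactly one zero in $[0,1]$, and condition (c) holds. The values converge for every $w$, and the limit satisfies Theorem \ref{shape}(iii).
\end{ex}

In the next example the limit changes discontinuously, and the threshold can be found exactly.

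\begin{ex}
For $0\leq\kappa\leq12$ let $P(a,b)=f(s)$, where $\f(s)=\frac12(\kappa s(1-s)-1)$. Then
$$\lambda(\tau)=\frac\kappa4\,\tau(1-\tau)-\frac12,\qquad f'(1)=\frac32,\qquad f(s)\geq\frac{s(1+s)}2\geq s^{3/2}.$$
For $\kappa<8$ we have $\lambda<0$, and therefore $V_M(x)\to x^{3/2}$. This includes the range $4<\kappa<8$, in which $P(1,1)>1/2$. There a timid player II would be ruined by a timid opponent with probability tending to one, for every fixed $x>0$.

For $\kappa\geq8$ the kernel $K$ is positive semidefinite, since
$$2K(a,b)=\int_0^\infty\Big[(1-2at)(1-2bt)+\frac{\kappa-8}2\,abt^2\Big]e^{-(a+b)t}\,dt.$$
This is a form of Hardy's inequality. Let $\kappa>8$. Then $\sum K(a,b)\nu(a)\nu(b)>0$ for every nonzero $\nu\geq0$ with $\sum\nu(b)b^{-1/2}<\infty$. Hence $1/2\notin\B$. By Lemma \ref{open} the index is the smaller zero of $\lambda$,
$$\theta=\frac12-\sqrt{\frac14-\frac2\kappa}.$$
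Condition (b) holds, so the values converge to some $W$. Player II has safe stakes with a finite moment of any given order below $\theta$, but of no order above $\theta$.

Let $l$ be the affine function which agrees with $x^{3/2}$ at $1/2$ and $1$. We claim that $W\geq l$. Suppose that $V_M-l$ has a negative minimum on the grid, and let $x$ be the largest minimizer. If $x\geq1/2$, player I can use an independent copy of the optimal stake of player II. His expected gain is then nonnegative, so the expected next value of $V_M-l$ does not exceed the minimum. This contradicts the choice of $x$. Thus $x<1/2$. On $[0,1/2]$ we have $W(x)\geq x^{3/2}\geq l(x)$ by Theorem \ref{shape}(iv), and the claim follows. Since $l(x)>x^{3/2}$ on $(1/2,1)$, the limit jumps as $\kappa$ passes $8$.

For $\kappa>8$ the point $1$ is still rising. By Theorems \ref{real} and \ref{shape}, a change of finitely many values of $P$ restores the limit $x^{3/2}$.
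\end{ex}

Finally we show that complex zeros of $\lambda$ can destroy the convergence.

\begin{thm}\label{div}
There is a regular function $P$ with index $1/2$, which is a simple zero of $\lambda$, such that $V_M(1/2)$ does not converge.
\end{thm}
\begin{proof}
Let $n$ be a large integer and $N=n^3$. The constants $C$ below do not depend on $n$. Put
$$L(a,b)=\frac{9ab}{(a+b)^3}-\frac1{a+b},\qquad k(a,b)=\frac{L(a,Nb)-L(Na,b)}N.$$
The function $\f(s)=k(s,1-s)$ is continuous and $|\f|\leq4/N$. It defines a profile $f$ which is invariant under the exchange of the players. By \eqref{mellin},
$$\lambda(\tau)=\frac{N^{\tau-1}-N^{-\tau}}N\Big(\frac92\tau(1-\tau)-1\Big).$$
So $1/2$ is a rising point and a simple zero, and there are infinitely many other zeros with real part $1/2$.

We first construct a subsolution $U$ of order $1/2$ with $U(1/2)>1/2$. Let
$$\eta=N^{-3},\qquad\psi(x)=e^{-n(x-1/4)},\qquad u(x)=x+\eta x(1-x)-\psi(x).$$
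For large $n$ we have $u'\geq1/2$, $u(1/4)<0$ and $1/2<u(1/2)<u(1)<1$. Put $U=u^+/u(1)$, where $u^+=\max(u,0)$. At a point with $u(x)\leq0$ no test function majorizes the increments of $U$, because $\sigma>0$. So let $u(x)>0$, whence $x>1/4$. As $H_g$ is monotone in $g$, it suffices to consider $g(h)=u^+(x+h)-u(x)$. We use the normalization of the measure
$$\mu=\sum_{j\geq0}N^{-j}\delta_{a_j},\qquad a_j=xN^{-2j}.$$
It satisfies $\int a^{-\tau}d\mu<\infty$ for $\tau<1/2$. Since $L(a_j,Nb)=N^{-1}L(Na_{j+1},b)$, the following sum telescopes:
$$\int k(a,b)\,\mu(da)=-\frac{L(Nx,b)}N\geq\frac1{2N^2},\qquad0<b\leq1-x.$$
It remains to estimate
$$J(a,b)=H_g-\sigma k=\frac{p(s)(\gamma(b)-\sigma)+q(s)(\sigma-\gamma(-a))}{a+b}.$$
Write $\psi=\psi(x)$. We have $\gamma(b)\geq1-\eta$ and $\gamma(-x)=u(x)/x\leq1+\eta-\psi$. The numbers $\gamma(b)$, $\gamma(-x)$ and $\sigma$ are $1+O(\eta+n\psi)$, while $p$ and $q$ are $1+O(1/N)$. Hence
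$$J(x,b)\geq\psi-C\eta-Cn\psi/N.$$
For $j\geq1$ we have $a_j\leq1/n$, so $|u''|\leq C(\eta+n^2\psi)$ on $[x-a_j,1]$. As $u^+\geq u$, it follows that $J(a_j,b)\geq-C(\eta+n^2\psi)$. These atoms have total mass at most $2/N$. Altogether, for large $n$,
$$\int H_g\,d\mu\geq\frac1{4N^2}-\frac C{N^3}+\psi\Big(1-\frac Cn\Big)>0.$$
Thus $U$ is a subsolution of order $1/2$. Fix $n$ and put $\e=(U(1/2)-1/2)/2>0$.

The proof of Theorem \ref{real} provides a regular $\widetilde P$ with profile $f$ which satisfies \eqref{barrier}. Those inequalities survive a uniformly small change of $\Phi$. By \eqref{weight} there is therefore $w_0>1$ such that every regular $Q$ with profile $f$ lying between $\widetilde P_{w_0^{-2}}$ and $\widetilde P_{w_0^2}$ has index $1/2$. For such $Q$ and any $w>1$, Propositions \ref{sub} and \ref{compar} show that all limit functions of $Q_w$ are at least $1/2+2\e$ at the point $1/2$. By symmetry, for $w<1$ they are at most $1/2-2\e$ there.

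Let $w_i=w_0^{(-1)^i/i}$ for $i\in\N$. We choose even integers $0=M_0<M_1<\cdots$ and define
$$P(a,b)=\widetilde P_{w_i}(a,b)\quad\text{for }M_{i-1}<a+b\leq M_i.$$
Suppose that $M_0,\dots,M_{i-1}$ have been chosen, and consider the function obtained by taking $M_i=\infty$. It equals $Q_{w_i}$ for some $Q$ as above. Its values therefore satisfy
$$(-1)^i\big(V_M(1/2)-1/2\big)\geq\e$$
for all large $M$. Let $M_i>M_{i-1}$ be one such even $M$. The game with total fortune $M_i$ uses only stakes with $a+b\leq M_i$, so the inequality holds for $P$ at $M=M_i$. Since $w_i\to1$, the function $P$ is regular with profile $f$, and it has index $1/2$.
\end{proof}

Our theorems complement the equilibrium theorem of \cite{F} and do not contain it. Indeed, suppose that the two inequalities of that paper hold for all $M$ and that $P(1,1)>0$. They give $1-P(a,1)\leq(1-P(1,1))^a$ and then $P(a,a)\to1$, so $P$ is not regular.

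Two questions remain open. The function in Theorem \ref{div} depends on the sizes of the stakes and not only on their ratio, and we do not know whether the values can diverge for a regular function of the exact form $f(a/(a+b))$. We also do not know whether two different nonresonant rising points in $(0,1)$ always give different limits.

\end{document}
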